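# Trained quantum neural networks are Gaussian processes up to a sharp light-cone threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantum neural networks with $m$ qubits and $L$ layers whose output is the expectation value of a sum of one-qubit observables, divided by a normalization $N$. Let $|\mathcal M|$ and $|\mathcal N|$ be the sizes of the largest future and past light cones. Girardi and De Palma proved that the network trained by noisy gradient descent converges to a Gaussian process if $L^2m^2|\mathcal M|^6|\mathcal N|^4N^{-5}\log N\to0$. First, we prove that it is enough that $\varepsilon=|\mathcal M||\mathcal N|/N\to0$, and that the whole training trajectory lies within distance $O(\varepsilon)$ of a Gaussian process. Then, we prove that both the condition and the rate are optimal: when $\varepsilon$ is of the order of an arbitrarily small constant, a network can be Gaussian at initialization and non-Gaussian after training. Finally, we show that for bounded light cones and $N\asymp\sqrt m$ the number of measurements need not grow with the width. In that regime a single shot per circuit still produces a Gaussian process, with an explicit correction to the covariance.

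## 1 Introduction

A quantum neural network is a parameterized quantum circuit followed by a measurement, with parameters fitted to data by gradient methods [1]. Its loss is not convex, and its gradients must be estimated from finitely many runs of the circuit. Moreover, the variance of its output may decay exponentially with the depth, which is the barren plateau phenomenon [2, 3].

For classical networks, the limit of infinite width removes the difficulty caused by non-convexity. The neural tangent kernel (NTK) becomes deterministic and constant in time, and the trained function becomes a Gaussian process [4, 5]. This lazy regime is explained by the smallness of the Hessian of the model [6, 7].

In the quantum setting, Ref. [8] proved lazy training at constant depth, and Ref. [9] proved that untrained Haar-random circuits are Gaussian. Girardi and De Palma [10] treated trained networks of growing depth. They proved convergence to a Gaussian process at initialization and after noisy gradient descent under the respective hypotheses

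$$\frac{m|\mathcal M|^2|\mathcal N|^2}{N^3}\to0\qquad\text{and}\qquad\frac{L^2m^2|\mathcal M|^6|\mathcal N|^4}{N^5}\log N\to0 \tag{1.1}$$

[10, Theorems 3.7 and 5.9]. For gradient flow, $|\mathcal N|^4$ is replaced by $|\mathcal N|^3$ [10, Theorem 4.15]. They asked whether these hypotheses can be relaxed.

The closest later work is Ref. [11]. It uses Stein's method for dependency graphs to bound, uniformly in $t$, the truncated Wasserstein distance between the output of gradient flow at time $t$ and a Gaussian law. Its bounds depend explicitly on $m$. The theory has since been applied to the classical computation of the NTK [12] and extended to physics-informed networks [13]. The summary of known results in [13, Appendix D] still requires the first condition in (1.1), even before training.

### 1.1 Our results

We show that the problem is governed by the single ratio

$$\varepsilon=\frac{|\mathcal M||\mathcal N|}{N},$$

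in which neither the width nor the depth appears explicitly.

Our first result is that the outputs of the untrained network on $d$ inputs are within Wasserstein distance $4d\varepsilon$ of a Gaussian vector, whatever their covariance is (Theorem 3.1).

Our main result is that the whole trajectory of gradient flow or gradient descent can be coupled to a Gaussian process with error $O(\varepsilon)$ (Theorem 4.3). The theorem tolerates gradient noise much larger than the gradient itself. In particular, $\varepsilon\to0$ replaces (1.1) (Corollary 4.5).

For example, with polylogarithmic light cones the second condition in (1.1) forces $N\gg m^{2/5}$, whereas a large enough polylogarithmic $N$ suffices here. On a lattice with $N=\sqrt m\,2^{-CL}$, the scaling considered in [10] following [3], the admissible depths $L=\gamma\log_2m$ extend from $\gamma<1/(10C)$ to $\gamma<1/(2C)$. This is the entire range in which $N\to\infty$.

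We then prove that the threshold and the rate cannot be improved (Theorem 4.6). The counterexamples have $N\asymp\sqrt m$, are Gaussian at initialization, and have an NTK that concentrates. It is the training that destroys Gaussianity.

Finally, we count measurements. For bounded light cones and $N\asymp\sqrt m$, Ref. [10, Proposition 5.5] uses of order $m^4$ runs of the circuit at fixed accuracy. We need a number independent of $m$ (Proposition 5.1). We also identify the limit when the shot noise does not vanish (Theorem 5.2).

Section 2 fixes the notation. Sections 3, 4 and 5 treat initialization, training and measurements. Each of them states its results first and then proves them. Section 6 concludes, and Appendix A contains the counterexample.

## 2 The model and its light cones

### 2.1 Layers, parameters and observables

We use the model of [10]. The circuit is $U(\Theta,x)=V_L(x)W_L(\Theta)\cdots V_1(x)W_1(\Theta)$. The unitary $W_\ell$ applies to each qubit a gate $e^{-\mathrm i\theta_i\mathcal G_i}$, with its own parameter $\theta_i$ and a generator of spectrum $\{-1,1\}$. The unitary $V_\ell(x)$ consists of one- and two-qubit gates on disjoint qubits, which may depend on the input $x\in\mathcal X$. With $O_k$ a traceless observable on qubit $k$ of norm at most 1, the model function is

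$$f(\Theta,x)=\frac1N\sum_{k=1}^mf_k(\Theta,x),\qquad f_k=\langle0^m|U^\dagger O_kU|0^m\rangle .$$

Set $\mathcal J_k^{L+1}=\{k\}$, and obtain $\mathcal J^\ell_k$ from $\mathcal J_k^{\ell+1}$ by adding the qubits that interact with it in layer $\ell$. The past light cone $\mathcal N_k$ consists, for all $\ell$, of the parameters of layer $\ell$ on the qubits in $\mathcal J_k^\ell$. The future light cone of the parameter $i$ is $\mathcal M_i=\{k:i\in\mathcal N_k\}$. We write $|\mathcal M|$ and $|\mathcal N|$ for the maximal cardinalities.

The operator $U^\dagger O_kU$ acts only on $\mathcal J_k^1$ and depends only on the parameters in $\mathcal N_k$, because all other gates cancel. Double counting gives $\sum_i|\mathcal M_i|\le m|\mathcal N|$, hence

$$\frac1{N^2}\sum_i|\mathcal M_i|^2\le\frac{|\mathcal M|}{N^2}\sum_i|\mathcal M_i|\le\nu:=\frac{m|\mathcal M||\mathcal N|}{N^2}.\tag{2.1}$$

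As in the training results of [10, 11], we assume the following throughout.

**Assumption 2.1.** The entries of the initial vector $\Theta_0$ are independent and uniform on $[0,\pi]$, and $\mathbb Ef(\Theta_0,x)=0$ for all $x$.

The covariance at initialization, the empirical NTK with normalization $N_K$, and the analytic NTK are

$$\mathcal K_0(x,x')=\mathbb E[f(\Theta_0,x)f(\Theta_0,x')],\qquad \hat K_\Theta(x,x')=\frac{\nabla f(\Theta,x)\cdot\nabla f(\Theta,x')}{N_K},\qquad K=\mathbb E\hat K_{\Theta_0}.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Elementary estimates

Call a function *sinusoidal* if, for every $i$, it is a linear combination of $1$, $\cos2\theta_i$ and $\sin2\theta_i$ with coefficients depending on the other parameters. Expectation values on the output of the circuit are sinusoidal. Sinusoidal functions obey the parameter-shift rule [14]

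$$\partial_ig(\Theta)=g(\Theta+\tfrac\pi4\mathbf e_i)-g(\Theta-\tfrac\pi4\mathbf e_i).\tag{2.2}$$

By Parseval's identity, every smooth function with period $\pi$ in each variable satisfies the Poincaré inequality

$$\operatorname{Var}g(\Theta_0)\le\tfrac14\mathbb E\|\nabla g(\Theta_0)\|^2.\tag{2.3}$$

**Lemma 2.2.**

1. We have $|\partial_i\partial_jf|\le H_{ij}:=4|\mathcal M_i\cap\mathcal M_j|/N$ and $\|\nabla^2f\|\le\|H\|\le4\varepsilon$.
2. If $N_K\ge1$ and $K(x,x),K(x',x')\le1$, then $\operatorname{Var}\hat K_{\Theta_0}(x,x')\le16\varepsilon^2$.
3. We have $4\mathcal K_0(x,x)\le N_KK(x,x)\le4\nu$.

*Proof.* By (2.2), $|\partial_if_k|\le2$ and $|\partial_i\partial_jf_k|\le4$. This gives the entrywise bound, as in [10]. The matrix $H$ is symmetric with nonnegative entries. Its row sums are at most $4\varepsilon$, since

$$\sum_j|\mathcal M_i\cap\mathcal M_j|=\sum_{k\in\mathcal M_i}|\mathcal N_k|\le|\mathcal M||\mathcal N|.$$

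This proves the first claim.

Next, $N_K\nabla\hat K_\Theta(x,x')=\nabla^2f(\Theta,x)\nabla f(\Theta,x')+\nabla^2f(\Theta,x')\nabla f(\Theta,x)$ has $L^2$ norm at most $8\varepsilon\sqrt{N_K}$. The second claim follows from (2.3). The third follows from (2.3), the bound $|\partial_if|\le2|\mathcal M_i|/N$, and (2.1). ∎

**Remark 2.1.** The two expressions in (1.1) equal $\nu\varepsilon$ and $L^2|\mathcal M|^3|\mathcal N|\nu^2\varepsilon\log N$. Since $\nu\ge\mathcal K_0(x,x)$ and $N\to\infty$ in the setting of [10], each condition implies $\varepsilon\to0$.

## 3 Untrained networks are close to Gaussian processes

### 3.1 A second-order Poincaré inequality

Let $W_1$ be the Wasserstein distance of order 1 for the Euclidean norm.

**Theorem 3.1 (Initialization).** For any list $\bar X$ of $d$ inputs, let $Z$ be the centered Gaussian vector with the same covariance as $f(\Theta_0,\bar X)$. Then

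$$W_1\big(f(\Theta_0,\bar X),Z\big)\le4d\,\varepsilon .$$

The theorem follows from the next proposition, applied with the matrix $\sqrt d\,H$, where $H$ is as in Lemma 2.2.

**Proposition 3.2.** Let $\Phi$ be a centered sinusoidal function of $\Theta_0$ with values in $\mathbb R^d$. Suppose that $\|\partial_i\partial_j\Phi\|\le H_{ij}$ everywhere, for a symmetric matrix $H$. If $Z$ is centered Gaussian with the covariance of $\Phi$, then $W_1(\Phi,Z)\le\sqrt d\,\|H\|$.

Bounding the distance to a Gaussian through the Hessian is an idea of Chatterjee [15]; see also [16]. In those inequalities the Hessian is multiplied by the norm of the gradient. Here that norm can be of order $\sqrt{|\mathcal N|}$, which would lose the sharp threshold. We avoid this factor by building the Stein kernel from a martingale, in the spirit of the Clark–Ocone approach of [17]. The final interpolation step is standard; see for instance [18].

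### 3.2 Proof of Proposition 3.2

The hypotheses are invariant under rotations of $\mathbb R^d$. We may therefore assume that the covariance is $C=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. After discarding components that vanish identically, all $\sigma_p$ are positive.

**The Stein kernel.** Let $\mathbb E_i$ be the conditional expectation given $\theta_1,\dots,\theta_i$, and let $\Delta_i=\mathbb E_i-\mathbb E_{i-1}$. For sinusoidal $g$, the function $\Delta_ig$ is a combination of $\cos2\theta_i$ and $\sin2\theta_i$ with coefficients depending on $\theta_1,\dots,\theta_{i-1}$. Therefore

$$\Delta_ig=-\tfrac14\partial_i\mathbb E_i\partial_ig,\qquad \Delta_ig(\Theta)=\tfrac12(\mathbb E_i\partial_ig)(\Theta-\tfrac\pi4\mathbf e_i).\tag{3.1}$$

Put $u_i=\mathbb E_i\partial_i\Phi$, with components $u_i^p$. The second identity and the orthogonality of martingale increments give $\sum_i\mathbb E(u_i^p)^2=4\sigma_p^2$. Hence

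$$\sum_j\mathbb E\Big(\sum_i|u_i^p|H_{ij}\Big)^2\le4\|H\|^2\sigma_p^2.\tag{3.2}$$

Write $\Phi=\sum_i\Delta_i\Phi$, use the first identity in (3.1), and integrate by parts in $\theta_i$. For smooth $\varphi$ this gives

$$\mathbb E[\Phi^p\varphi(\Phi)]=\sum_q\mathbb E[\Gamma_{pq}\,\partial_q\varphi(\Phi)],\qquad\Gamma_{pq}=\frac14\sum_iu_i^p\,\partial_i\Phi^q.\tag{3.3}$$

Taking $\varphi$ linear shows that $\mathbb E\Gamma=C$. Since $\partial_i\Phi=u_i+\sum_{j>i}\Delta_j\partial_i\Phi$, we have $\Gamma=\Gamma'+\Gamma''$, where

$$\Gamma'_{pq}=\frac14\sum_iu_i^pu_i^q,\qquad\Gamma''_{pq}=\frac14\sum_j\sum_{i<j}u_i^p\,\Delta_j\partial_i\Phi^q .$$

**Fluctuations of the kernel.** The terms of $\Gamma''$ indexed by $j$ are martingale increments. By (3.1), $\|\Delta_j\partial_i\Phi\|\le H_{ij}/2$. Thus $\mathbb E\Gamma''=0$, and (3.2) gives

$$\sum_q\mathbb E(\Gamma''_{pq})^2\le\tfrac1{16}\|H\|^2\sigma_p^2.\tag{3.4}$$

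The matrix $\Gamma'$ is symmetric with mean $C$. We have $4\partial_j\Gamma'_{pq}=D^j_{pq}+D^j_{qp}$, where $D^j_{pq}=\sum_iu_i^p\partial_ju_i^q$. The vector $\partial_ju_i$ equals $\mathbb E_i\partial_j\partial_i\Phi$ for $j\le i$ and vanishes otherwise, so its norm is at most $H_{ij}$. By (3.2),

$$\sum_{j,q}\mathbb E(D^j_{pq})^2\le4\|H\|^2\sigma_p^2.$$

Combining this with (2.3) and the inequality $(y+z)^2/(\sigma_p+\sigma_q)^2\le y^2/\sigma_p^2+z^2/\sigma_q^2$, we obtain

$$\sum_{p,q}\frac{4\operatorname{Var}\Gamma'_{pq}}{(\sigma_p+\sigma_q)^2}\le\frac18\sum_{j,p,q}\frac{\mathbb E(D^j_{pq})^2}{\sigma_p^2}\le\frac d2\|H\|^2.\tag{3.5}$$

Define

$$B_{pq}=\frac{2(\Gamma'-C)_{pq}}{\sigma_p+\sigma_q}+\frac{\Gamma''_{pq}}{\sigma_p}.$$

By (3.4) and (3.5), $(\mathbb E\|B\|_F^2)^{1/2}\le(2^{-1/2}+\frac14)\sqrt d\,\|H\|\le\sqrt d\,\|H\|$. Since $\Gamma'-C$ is symmetric, every symmetric matrix $S$ satisfies

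$$\sum_{p,q}(\Gamma-C)_{pq}S_{pq}=\sum_{p,q}\sigma_pB_{pq}S_{pq}.$$

**Interpolation.** Let $h$ be smooth and 1-Lipschitz with bounded Hessian. Write $Z_p=\sigma_p\xi_p$, with $\xi$ standard Gaussian and independent of $\Theta_0$, and put $Z_s=\sqrt s\,\Phi+\sqrt{1-s}\,Z$. By (3.3) and Gaussian integration by parts,

$$\frac{\mathrm d}{\mathrm ds}\mathbb Eh(Z_s)=\frac12\sum_{p,q}\mathbb E[(\Gamma-C)_{pq}\partial_p\partial_qh(Z_s)]=\frac1{2\sqrt{1-s}}\sum_{p,q}\mathbb E[\xi_pB_{pq}\partial_qh(Z_s)].$$

The last sum has modulus at most $\mathbb E\|B^T\xi\|\le(\mathbb E\|B\|_F^2)^{1/2}$. Integrating over $s\in(0,1)$ gives $|\mathbb Eh(\Phi)-\mathbb Eh(Z)|\le\sqrt d\,\|H\|$. Mollification and Kantorovich duality conclude the proof. ∎

## 4 Trained networks are Gaussian below the threshold

### 4.1 Gradient flow and noisy gradient descent

Let $X=(x^{(1)},\dots,x^{(n)})$ be the training inputs and $Y\in\mathbb R^n$ the labels. The residual is $r_t=f(\Theta_t,X)-Y$, and the loss is $\|r_t\|^2/(2n)$. With the learning rate $n\eta_0/N_K$ of [10], gradient flow and noisy gradient descent are

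$$\dot\Theta_t=-\frac{\eta_0}{N_K}\nabla f(\Theta_t,X^T)r_t,\qquad\Theta_{t+1}=\Theta_t-\frac{\eta_0}{N_K}\Big(\nabla f(\Theta_t,X^T)\hat r_t+\sqrt{N_K}\,\zeta_t\Big).\tag{4.1}$$

Here $\nabla f(\Theta,X^T)$ has the gradients at the training inputs as columns. The vector $\hat r_t$ is an estimate of $r_t$, and $\zeta_t$ is the remaining error in the gradient. The training lasts for a time $T\le\infty$. We fix a list $\bar X$ of $d$ inputs whose first $n$ entries are $X$.

**Assumption 4.1.** We have $N_K\ge1$ and $K(x,x)\le1$ on $\bar X$. The matrix $K_X=K(X,X^T)$ has extreme eigenvalues $0<\lambda\le\lambda_{\max}$. For gradient descent, $0<\eta_0\le2/(\lambda+\lambda_{\max})$.

The first sentence is only a normalization, since $N_K$ and $\eta_0$ can be multiplied by a common factor.

**Assumption 4.2.** Let $\mathcal F_t$ be generated by $\Theta_0,\hat r_0,\dots,\hat r_t,\zeta_0,\dots,\zeta_{t-1}$. For some $a,b,\kappa\ge0$ and all $t<T$,

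$$\mathbb E[\zeta_t\zeta_t^T|\mathcal F_t]\preceq a^2\|\hat r_t\|^2I,\qquad\mathbb E[\|\zeta_t\|^2|\mathcal F_t]\le b^2\|\hat r_t\|^2,\qquad\eta_0\sum_{t<T}\mathbb E\|\hat r_t-r_t\|\le\kappa .$$

For gradient flow and exact gradient descent we set $a=b=\kappa=0$.

Thus $a$ bounds the noise in any single direction, while $b$ bounds its total size.

### 4.2 Convergence to a Gaussian process

Let $G_0$ be the centered Gaussian process with covariance $\mathcal K_0$, and define

$$G_t(x)=G_0(x)-K(x,X^T)K_X^{-1}(I-E_t)\big(G_0(X)-Y\big).\tag{4.2}$$

Here $E_t=e^{-\eta_0K_Xt}$ for gradient flow and $E_t=(I-\eta_0K_X)^t$ for gradient descent. This is the Gaussian process of [10], built from the kernels at finite width.

**Theorem 4.3 (Gaussian approximation of the trajectory).** Under Assumptions 4.1 and 4.2, the training can be coupled with $G_0(\bar X)$ so that

$$\mathbb E\min\Big\{1,\ \sup_{t\le T}\big\|f(\Theta_t,\bar X)-G_t(\bar X)\big\|\Big\}\le\frac{240\,d^2R^2}{\lambda^{5/2}}\Big[(1+b^2)\,\varepsilon+a+\kappa\Big],\tag{4.3}$$

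where $R=1+(\operatorname{tr}\mathcal K_0(X,X^T)+\|Y\|^2)^{1/2}$. For gradient descent with $T=\infty$, the right-hand side also bounds the probability that the loss does not tend to zero.

We have not optimized the polynomial prefactor. For sequences of networks we use the conditions on the kernels made in [10], with pointwise convergence in place of uniform convergence.

**Assumption 4.4.** The training set and $\eta_0$ are fixed. As $m\to\infty$, the kernels $\mathcal K_0$ and $K$ converge pointwise to $\bar{\mathcal K}_0$ and $\bar K$. We have $\bar{\mathcal K}_0(x,x)>0$, and $\bar K_X=\bar K(X,X^T)$ has extreme eigenvalues $0<\bar\lambda\le\bar\lambda_{\max}$. For gradient descent, $\eta_0<2/(\bar\lambda+\bar\lambda_{\max})$.

**Corollary 4.5 (Infinite width).** Suppose that Assumptions 4.2 and 4.4 hold and that

$$\frac{|\mathcal M||\mathcal N|}{N}\to0,\qquad b^2\varepsilon+a+\kappa\to0 .$$

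Then the finite-dimensional distributions of $(t,x)\mapsto f(\Theta_t,x)$ converge to those of the Gaussian process (4.2) with kernels $\bar{\mathcal K}_0$ and $\bar K$.

**Remark 4.1.** The corollary contains Theorems 4.15 and 5.9 of [10]. Their growth conditions are covered by Remark 2.1. Their variance condition gives Assumption 4.2 with $\hat r_t=r_t$ and $a^2=b^2=O(N_K/(Lm)^2)$. This tends to zero, because $N_K=O(\nu)$ and $\nu=m\varepsilon/N=o(m)$.

**Remark 4.2 (Infinite input spaces).** The set $\mathcal X$ is arbitrary in Corollary 4.5. Suppose that, with the angle encoding of [10], each input coordinate occurs at most $N_{\max}$ times in each light cone, with $N_{\max}$ independent of $m$. The tightness estimate in [10, Section 6] also treats $N_{\max}$ as a constant. Then all the functions $f(\Theta,\cdot)$ lie in one finite-dimensional space of trigonometric polynomials. They are fixed linear functions of their values at finitely many inputs, so at each time the convergence in distribution holds in the supremum norm.

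### 4.3 The threshold and the rate are optimal

In the next statement, $\asymp$ hides universal constants only.

**Theorem 4.6 (Sharpness).** Consider any sequence of triples of positive integers $(q,\ell,j)$ with $q\le\ell$ and $\ell\to\infty$. There is a corresponding sequence of networks, with one training example of label $0$, such that

$$N\asymp\sqrt m,\qquad|\mathcal M|\asymp2^q,\qquad|\mathcal N|\asymp q\ell,\qquad\varepsilon\asymp1/j,\qquad K=1.$$

Every $f_k$ is centered. The initial output converges to a Gaussian with variance $\lim\mathcal K_0=1/2$, and $\hat K_{\Theta_0}\to1$ in probability. Moreover:

1. If $j$ is constant, the output of gradient flow at any fixed time $t>0$ converges to a law that is **not Gaussian**. The same holds after one step of exact gradient descent with $0<\eta_0\le1/2$.
2. If $j\to\infty$, consider exact gradient descent with $0<\eta_0\le1$ and $T\ge1$. For every coupling, the left-hand side of (4.3) is eventually at least $c\,\varepsilon$, where $c>0$ depends only on $\eta_0$.

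The proof is in Appendix A. The theorem covers every relative growth of the two light cones with $|\mathcal N|\to\infty$ and $|\mathcal N|\gtrsim\log^2|\mathcal M|$. It is a worst-case statement: particular circuits above the threshold may still be Gaussian.

### 4.4 Proof of Theorem 4.3

We first treat gradient descent with $T<\infty$. Write $\Phi_t=f(\Theta_t,\bar X)$, $G_t=G_t(\bar X)$ and $\mathsf K=K(\bar X,\bar X^T)$. Let $\Pi:\mathbb R^d\to\mathbb R^n$ select the first $n$ coordinates. Note that $\|\mathsf K\|\le\operatorname{tr}\mathsf K\le d$ and $\lambda\le1$.

Let $J(\Theta)$ be $N_K^{-1/2}$ times the Jacobian of $f(\cdot,\bar X)$. Put

$$J_t=J(\Theta_t),\qquad w_t=\sqrt{N_K}(\Theta_t-\Theta_0),\qquad\delta=\|J_0J_0^T-\mathsf K\|_F.$$

By Lemma 2.2, $J$ is Lipschitz in the variable $w$ with constant $\beta=4\sqrt d\,\varepsilon$, and

$$\mathbb E\delta^2\le16d^2\varepsilon^2,\qquad\mathbb E\|J_0\|_F^2\le d,\qquad\|J_0\|^2\le d+\delta.\tag{4.4}$$

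**Reduction to the accumulated error.** Let $\bar J_t$ be the average of $J$ over the segment from $\Theta_t$ to $\Theta_{t+1}$. By (4.1),

$$w_{t+1}-w_t=-\eta_0(J_t^T\Pi^T\hat r_t+\zeta_t),\qquad\Phi_{t+1}-\Phi_t=\bar J_t(w_{t+1}-w_t).\tag{4.5}$$

Hence $\Phi_{t+1}=\Phi_t-\eta_0\mathsf K\Pi^Tr_t+e_t$, where

$$e_t=-\eta_0\Big[\mathsf K\Pi^T(\hat r_t-r_t)+(\bar J_tJ_t^T-\mathsf K)\Pi^T\hat r_t+\bar J_t\zeta_t\Big].\tag{4.6}$$

The process $G_t$ satisfies the same recursion, with residual $\Pi G_t-Y$ and with $e_t=0$. The linear part of the recursion is $A=I-\eta_0\mathsf K\Pi^T\Pi$. By induction,

$$A^t=I-\mathsf K\Pi^TK_X^{-1}(I-E_t)\Pi.$$

The matrix $\mathsf K^{1/2}\Pi^TK_X^{-1/2}$ is an isometry, so $\|\mathsf K\Pi^TK_X^{-1}\|\le\sqrt{d/\lambda}$. Also $\|I-\eta_0K_X\|\le1-\eta_0\lambda$. It follows that $\|A^t\|\le3\sqrt{d/\lambda}$. With $\mathcal E_u=\sum_{t<u}\|e_t\|$, we obtain

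$$\sup_{t\le T}\|\Phi_t-G_t\|\le3\sqrt{d/\lambda}\,\big(\|\Phi_0-G_0\|+\mathcal E_T\big).\tag{4.7}$$

Moreover $\|r_{t+1}\|\le(1-\eta_0\lambda)\|r_t\|+\|e_t\|$. Summing the geometric series gives

$$\eta_0\lambda\sum_{t\le u}\|r_t\|\le\|r_0\|+\mathcal E_u.\tag{4.8}$$

**A stopping time.** Put $\Sigma=(1+\|r_0\|)/\lambda\ge1$, so that $\mathbb E\Sigma^2\le R^2/\lambda^2$. Let $\tau$ be the first $u<T$ with $\eta_0\sum_{t\le u}\|\hat r_t\|>\Sigma$, and let $\tau=T$ if there is none. Then

$$\{t<\tau\}\in\mathcal F_t,\qquad\eta_0\sum_{t<\tau}\|\hat r_t\|\le\Sigma.\tag{4.9}$$

Define

$$Q=\eta_0\sum_{t<T}\|\hat r_t-r_t\|,\qquad U=\eta_0\sum_{t<\tau}\|\zeta_t\|,\qquad V=\eta_0\sum_{t<\tau}\|J_0\zeta_t\|.$$

If $\tau<T$, then (4.8) gives $1+\|r_0\|<\lambda Q+\|r_0\|+\mathcal E_\tau$, so $Q+\mathcal E_\tau>1$. In all cases, therefore,

$$\min\{1,\mathcal E_T\}\le Q+\mathcal E_\tau.\tag{4.10}$$

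**A pathwise bound.** Suppose that $\beta\Sigma\le1/2$. Let $W=\max_{t\le\tau}\|w_t\|$ and $D=\|J_0\|\Sigma+U$. By (4.5) and (4.9), $W\le(\|J_0\|+\beta W)\Sigma+U$, whence $W\le2D$.

For $t<\tau$, both $J_t$ and $\bar J_t$ are within $\beta W$ of $J_0$. Thus (4.6) gives

$$\begin{aligned}\mathcal E_\tau&\le dQ+(\delta+2\beta W\|J_0\|+\beta^2W^2)\Sigma+V+\beta WU\\&\le dQ+\delta\Sigma+V+2\beta WD+\tfrac12\beta W^2\\&\le dQ+\delta\Sigma+V+6\beta D^2.\end{aligned}$$

Since $D^2\le2(d+\delta)\Sigma^2+2U^2$, inequality (4.10) becomes

$$\min\{1,\mathcal E_T\}\le2dQ+7\delta\Sigma+V+12\beta(d\Sigma^2+U^2).\tag{4.11}$$

If $\beta\Sigma>1/2$, the right-hand side exceeds 1. Hence (4.11) always holds.

**Expectations.** Conditioning on $\mathcal F_t$ and using Assumption 4.2, (4.4) and (4.9), we get

$$\mathbb EV\le a\,\mathbb E[\|J_0\|_F\Sigma]\le a\sqrt d\,R/\lambda.$$

By the Cauchy–Schwarz inequality, $U^2\le\Sigma\,\eta_0\sum_{t<\tau}\|\zeta_t\|^2/\|\hat r_t\|$. Terms with $\hat r_t=0$ are omitted, since $\zeta_t=0$ almost surely in that case. Conditioning again gives $\mathbb EU^2\le b^2\mathbb E\Sigma^2$. Therefore

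$$\begin{aligned}\mathbb E\min\{1,\mathcal E_T\}&\le2d\kappa+\frac{28dR\varepsilon}\lambda+\frac{a\sqrt dR}\lambda+\frac{48\sqrt d(d+b^2)R^2\varepsilon}{\lambda^2}\\&\le\frac{76\,d^{3/2}R^2}{\lambda^2}\big[(1+b^2)\varepsilon+a+\kappa\big].\end{aligned}\tag{4.12}$$

By Theorem 3.1, we can sample $G_0$ conditionally on $\Phi_0$ so that $\mathbb E\|\Phi_0-G_0\|\le4d\varepsilon$. Now (4.7) and (4.12) give (4.3).

**Infinite time and gradient flow.** The coupling depends neither on $T$ nor on $\eta_0$. Monotone convergence extends (4.3) and (4.12) to $T=\infty$. On the event $\mathcal E_\infty<1$, inequality (4.8) forces $r_t\to0$. The claim on the loss then follows from Markov's inequality.

Finally, apply (4.3) to exact gradient descent with a small step $h$ in place of $\eta_0$. The vector field in (4.1) is smooth and periodic, so Euler's method converges. Hence, as $h\to0$, the iterates of index $\lfloor\eta_0t/h\rfloor$ of the parameters and of (4.2) tend to their continuous-time counterparts, for every $t$ and every initial condition. Fatou's lemma gives (4.3) for gradient flow. ∎

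### 4.5 Proof of Corollary 4.5

Fix $\bar X$. By Assumption 4.4 and Lemma 2.2(3), $K$ is bounded on $\bar X$ and $N_K$ is bounded away from zero. After multiplying $N_K$ and $\eta_0$ by a constant, Assumption 4.1 holds for all large $m$. This changes $a$, $b$ and $\kappa$ only by constant factors, so the right-hand side of (4.3) tends to zero. The mean and covariance of (4.2) are continuous in the kernels, and the claim follows. ∎

## 5 Training with few measurements

### 5.1 Parallel parameter shifts

The observables $O_k$ commute. One run of the circuit therefore returns an outcome $o_k$ for every $k$, with mean $f_k$.

Color the parameters so that parameters of the same color have disjoint future light cones. The cone $\mathcal M_i$ meets $\mathcal M_j$ only if $j\in\bigcup_{k\in\mathcal M_i}\mathcal N_k$, so a greedy coloring uses at most $|\mathcal M||\mathcal N|$ colors. This is the classical device for sparse Jacobians [19]. Parallel gradient rules for other structured circuits appear in [20, 21].

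At each step, and for each training input $x^{(\alpha)}$, we perform the following independent runs.

1. Run the circuit $S'$ times at $\Theta_t$. Let $\hat r_{t,\alpha}$ be the average of $N^{-1}\sum_ko_k$, minus the label.
2. For each color and each sign, run the circuit $S$ times with all parameters of that color shifted by $\pm\pi/4$. Let $\bar o_k^\pm$ be the average outcomes. For each $i$ of that color, put $\hat h_{\alpha,i}=N^{-1}\sum_{k\in\mathcal M_i}(\bar o_k^+-\bar o_k^-)$.

We then set $\Theta_{t+1}=\Theta_t-\frac{\eta_0}{N_K}\sum_\alpha\hat r_{t,\alpha}\hat h_\alpha$. A step costs at most $n(2|\mathcal M||\mathcal N|S+S')$ runs.

**Proposition 5.1 (Number of measurements).** If $N_K\ge1$ and $T<\infty$, this algorithm satisfies Assumption 4.2 with

$$a=\sqrt2\,\varepsilon,\qquad b^2=2\nu/S,\qquad\kappa=\eta_0T\sqrt{n\nu/S'}.$$

For a target accuracy $\gamma$, take $S=\lceil\nu\rceil$ and $S'=\lceil n\nu(\eta_0T/\gamma)^2\rceil$. The bracket in (4.3) is then at most $5\varepsilon+\gamma$. For bounded light cones and $N\asymp\sqrt m$, the quantity $\nu$ is bounded, so the cost does not grow with $m$.

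### 5.2 A Gaussian process with persistent shot noise

Let $v(\Theta,x)$ be the variance of the single-run estimate $N^{-1}\sum_ko_k$.

**Theorem 5.2 (Any number of shots).** Suppose that Assumption 4.4 holds and that $m|\mathcal M|^2|\mathcal N|^2/N^3\to0$. Train with the algorithm above, with any $S,S'\ge1$ such that

$$\mathbb E\,v(\Theta_0,x^{(\alpha)})/S'\to v_\alpha<\infty,\qquad\alpha=1,\dots,n.$$

Then the finite-dimensional distributions of $(t,x)\mapsto f(\Theta_t,x)$ converge to those of a Gaussian process. Its mean is that of Corollary 4.5. Its covariance at time $t$ is that of Corollary 4.5 plus

$$\eta_0^2\sum_{s=0}^{t-1}\bar K(x,X^T)(I-\eta_0\bar K_X)^s\operatorname{diag}(v_1,\dots,v_n)(I-\eta_0\bar K_X)^s\bar K(X,x').\tag{5.1}$$

In particular, the noiseless limit is recovered for $t\ge1$ if and only if all $v_\alpha$ vanish.

The growth condition here is the one that [10] requires at initialization. We show below that $v\le\nu$. Hence, when $\nu$ is bounded, the theorem applies along a subsequence with $S=S'=1$.

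Ref. [22] studies frozen-kernel dynamics with additive Gaussian noise. Here both the freezing of the kernel and the Gaussianity of the noise are derived from the circuit.

### 5.3 Proof of Proposition 5.1

We first show that, for all real coefficients $c_k$, the outcomes of one run satisfy

$$\operatorname{Var}\Big(\sum_kc_ko_k\Big)\le|\mathcal M|\sum_kc_k^2.\tag{5.2}$$

Related variance bounds for shallow circuits appear in [23].

The variance equals $\|\sum_kc_k\psi_k\|^2$, where $\psi_k=(U^\dagger O_kU-f_k)|0^m\rangle$ has norm at most 1. The vector $\psi_k$ is a combination of basis states $|z\rangle$ with $z\ne0$ supported in $\mathcal J_k^1$. A given qubit belongs to at most $|\mathcal M|$ of the sets $\mathcal J^1_k$, since the corresponding indices $k$ form the future light cone of its first-layer parameter. Each $|z\rangle$ therefore occurs in at most $|\mathcal M|$ of the $\psi_k$. The Cauchy–Schwarz inequality, applied to each amplitude, proves (5.2).

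In particular $v\le m|\mathcal M|/N^2\le\nu$, which gives the value of $\kappa$.

If $k\in\mathcal M_i$, no other parameter of the color of $i$ lies in $\mathcal N_k$. By (2.2), $\hat h_\alpha$ is thus an unbiased estimate of $\nabla f(\Theta_t,x^{(\alpha)})$ given $\mathcal F_t$. Different runs are independent, and cones of the same color are disjoint. Hence (5.2) gives

$$\operatorname{Cov}(\hat h_\alpha|\mathcal F_t)\preceq\frac{2|\mathcal M|}{SN^2}\operatorname{diag}(|\mathcal M_i|).$$

This matrix has norm at most $2\varepsilon^2$. By (2.1), its trace is at most $2\nu/S$. Finally,

$$\zeta_t=N_K^{-1/2}\sum_\alpha\hat r_{t,\alpha}\big(\hat h_\alpha-\nabla f(\Theta_t,x^{(\alpha)})\big)$$

is a sum of conditionally independent centered vectors. The values of $a$ and $b$ follow. ∎

### 5.4 Proof of Theorem 5.2

Fix $\bar X$, normalize as in Section 4.5, and keep the notation of Section 4.4. The hypothesis is $\nu\varepsilon\to0$. Since $\nu$ is bounded away from zero, also $\varepsilon\to0$ and $\varepsilon\sqrt\nu\to0$. We write $O_P(c)$ for a random quantity whose ratio to $c$ is tight.

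**The measurement error is nearly Gaussian.** Join $k$ and $k'$ when $\mathcal J_k^1\cap\mathcal J_{k'}^1\neq\emptyset$. Each $k$ has at most $|\mathcal M||\mathcal N|$ neighbors, including itself. Since $|0^m\rangle$ is a product state, two disjoint families of outcomes with no edge between them are independent. In other words, this is a dependency graph.

We use the following bound from [24, Chapter 9], also stated in [10, Theorem 3.5]. Consider a sum of $m_0$ variables bounded by $c$, with a dependency graph of maximal degree $D_0$. Its $p$-th cumulant has modulus at most $2^{p-1}p^{p-2}m_0(D_0+1)^{p-1}c^p$.

Put $\rho_t=\hat r_t-r_t$, and condition on the history before step $t$. The components of $\rho_t$ are independent and centered. Taking $m_0=mS'$ and $c=1/(NS')$, their cumulants of order $p\ge3$ have modulus at most $(2e)^pp!\,\nu\varepsilon^{p-2}$. For fixed $\xi\in\mathbb R^n$ and large $m$, the cumulant series converges and gives

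$$\mathbb E[e^{\mathrm i\xi\cdot\rho_t}\,|\,\text{history}]=\exp\Big(-\sum_\alpha\frac{\xi_\alpha^2\,v(\Theta_t,x^{(\alpha)})}{2S'}+O(\nu\varepsilon)\Big).\tag{5.3}$$

**Its variance is nearly constant.** We have $N^2v=\sum_{k,k'}(\langle O_kO_{k'}\rangle-f_kf_{k'})$, and only neighboring pairs contribute. By (2.2), the derivative of each term in $\theta_i$ has modulus at most 6. It vanishes unless $k$ or $k'$ lies in $\mathcal M_i$. Thus $|\partial_iv|\le12\varepsilon|\mathcal M_i|/N$, and $\|\nabla v\|\le12\varepsilon\sqrt\nu$ by (2.1). Together with (2.3), this gives

$$|v(\Theta_t,x)-\mathbb Ev(\Theta_0,x)|\le12\varepsilon\sqrt\nu\,\|w_t\|+O_P(\varepsilon\sqrt\nu).\tag{5.4}$$

**Induction on time.** Let $\bar{\mathsf K}=\bar K(\bar X,\bar X^T)$. Let $\tilde G_0$ be centered Gaussian with covariance $\bar{\mathcal K}_0(\bar X,\bar X^T)$, and define

$$\tilde G_{t+1}=\tilde G_t-\eta_0\bar{\mathsf K}\Pi^T(\Pi\tilde G_t-Y+\tilde\rho_t).$$

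The $\tilde\rho_t$ are centered Gaussian vectors with covariance $\operatorname{diag}(v_\alpha)$, independent of each other and of $\tilde G_0$.

We claim that $\|w_t\|=O_P(\sqrt\nu)$ and that $(\Phi_0,\dots,\Phi_t)$ converges in distribution to $(\tilde G_0,\dots,\tilde G_t)$. For $t=0$ this follows from Theorem 3.1.

Assume the claim at time $t$. By (5.3) and (5.4), $(\Phi_0,\dots,\Phi_t,\rho_t)$ converges in distribution to $(\tilde G_0,\dots,\tilde G_t,\tilde\rho_t)$. In particular $\hat r_t=O_P(1)$. Proposition 5.1 then gives $\|\zeta_t\|=O_P(\sqrt\nu)$ and $\|J_0\zeta_t\|=O_P(\varepsilon)$.

Since $\|J_t\|\le\|J_0\|+\beta\|w_t\|=O_P(1)$, equation (4.5) gives $\|w_{t+1}\|=O_P(\sqrt\nu)$. So $J_t$ and $\bar J_t$ are within $O_P(\varepsilon\sqrt\nu)$ of $J_0$. By (4.4) and (4.6),

$$\Phi_{t+1}=\Phi_t-\eta_0\mathsf K\Pi^T(r_t+\rho_t)+O_P(\nu\varepsilon).$$

Slutsky's theorem proves the claim at time $t+1$.

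Solving the recursion shows that $\tilde G_t$ equals the noiseless limit minus the independent centered vector

$$\eta_0\sum_{s<t}\bar{\mathsf K}\Pi^T(I-\eta_0\bar K_X)^s\tilde\rho_{t-1-s}.$$

This gives (5.1). Since $\bar K_X$ is invertible, the term $s=0$ vanishes only if all $v_\alpha$ do. ∎

## 6 Conclusions

Trained quantum neural networks converge to Gaussian processes whenever $|\mathcal M||\mathcal N|/N\to0$. The error is of the order of this ratio along the entire trajectory, and neither the condition nor the rate can be improved in the worst case. This answers the question in [10] on relaxing the light-cone hypotheses. For bounded light cones and $N\asymp\sqrt m$, a number of measurements independent of the width is enough.

Two questions remain open.

- Which natural architectures stay Gaussian above the threshold? The proofs of Theorems 3.1 and 4.3 use the light cones only through the matrix $H$, so any better entrywise bound on the Hessian can be substituted directly.
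- Is the condition $\nu\varepsilon\to0$ necessary for training with $S=1$ when $N\ll\sqrt m$?

## A A counterexample at the threshold

We prove Theorem 4.6. The circuit combines many copies of a variant of the GHZ phase circuit of [10, Appendix A] with many free qubits. The free qubits carry almost all of the initial variance. The GHZ blocks carry a fixed fraction of the NTK, and their phases move by an amount of order $\varepsilon$ during training.

### A.1 The circuit

All generators are $\sigma_Z$, and no gate depends on the input. Put $M=2^q$.

A *register* has $q$ qubits. Apply a Hadamard gate to its first qubit, followed by $q-1$ successive CNOT gates that prepare a GHZ state. Wait for $\ell$ layers, and then undo the CNOT gates and the Hadamard gate.

A rotation acting on a qubit in the state $|0\rangle$ contributes a global phase. A rotation acting between the two Hadamard gates on a qubit of the GHZ state adds to its relative phase. Let $h$ be the number of rotations of the second kind, and let $\phi$ be the sum of their parameters. Then $q\ell\le h\le3q\ell$. The first qubit ends in $\cos\phi|0\rangle-\mathrm i\sin\phi|1\rangle$, and the others end in $|0\rangle$.

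A *block* contains two registers, with phases $\varphi=(\phi,\psi)$. Two CNOT gates write the parity of their first qubits on a fresh qubit. Each of these three qubits is then expanded to $M$ copies by a binary tree of CNOT gates of depth $q$.

We measure $\sigma_Z$ on these $3M$ qubits and $\sigma_X$ on the remaining ones, where the expectation is zero. The rotations after the last Hadamard gates do not affect these expectations. The block contributes $Mg(\varphi)$, where

$$g(\phi,\psi)=\cos2\phi+\cos2\psi+\cos2\phi\cos2\psi.$$

A *free qubit* receives Hadamard gates in the first two layers and no other fixed gate. Measuring $\sigma_Z$ gives the expectation $\cos2\vartheta$, where $\vartheta$ is its second parameter.

Set $N=jMh$. Take $N^2$ free qubits and $s=j^2h$ blocks. Since $M/N=j/s$,

$$f=\frac1N\sum_{k=1}^{N^2}\cos2\vartheta_k+\frac js\sum_{c=1}^sg(\varphi_c).\tag{A.1}$$

At initialization all these angles are independent and uniform modulo $\pi$. In particular, every $f_k$ is centered.

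### A.2 Light cones and initialization

The depth is $L=3q+\ell+2\le6\ell$, and a block has at most $5M$ qubits. Hence $M\le|\mathcal M|\le5M$ and $N^2\le m\le6N^2$.

Going backwards through a CNOT tree, a past light cone gains one qubit per layer, because the target of each gate has had no earlier interaction. The registers and the parity qubit account for $2q+1$ qubits. Thus $|\mathcal J_k^1|\le3q+1$, and $h\le|\mathcal N|\le24q\ell\le24h$. It follows that $1/j\le\varepsilon\le120/j$.

Each phase is a sum of $h$ parameters, and $hM^2/N^2=1/s$. Therefore

$$\|\nabla f\|^2=\frac1{N^2}\sum_k4\sin^22\vartheta_k+\frac1s\sum_c\|\nabla g(\varphi_c)\|^2.\tag{A.2}$$

We have $|g|\le3$ and $\|\nabla g\|^2\le32$, so $\|\nabla f\|^2\le36$ everywhere. Direct integration gives

$$\mathbb Eg^2=\tfrac54,\qquad\mathbb E\|\nabla g\|^2=6,\qquad\mathbb E[\nabla g^T\nabla^2g\,\nabla g]=8.\tag{A.3}$$

In the last expectation, the diagonal entries of the Hessian contribute zero. The mixed entries contribute $32(\mathbb E[\sin^22\phi\,(1+\cos2\phi)])^2=8$.

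With $N_K=8$ we get $K=1$, and $\hat K_{\Theta_0}\to1$ by the law of large numbers. The second sum in (A.1) has variance $5/(4h)\to0$. Hence $\Phi_0=f(\Theta_0)$ converges in distribution to a centered Gaussian $Z$ of variance $1/2$.

### A.3 One step of gradient descent

The map $\Theta\mapsto\Theta-u\nabla f(\Theta)$ sends $\vartheta_k$ to $\vartheta_k+\frac{2u}N\sin2\vartheta_k$ and $\varphi_c$ to $\varphi_c-\frac uj\nabla g(\varphi_c)$. Thus

$$\begin{aligned}f(\Theta_0-u\nabla f(\Theta_0))-\Phi_0={}&-\frac u{N^2}\sum_k4\sin^22\vartheta_k+O(u^2/N)\\&+\frac js\sum_c\Big[g\big(\varphi_c-\tfrac uj\nabla g(\varphi_c)\big)-g(\varphi_c)\Big].\end{aligned}\tag{A.4}$$

The first step of gradient descent corresponds to $u=\eta_0\Phi_0/8$.

**Constant $j$.** For each $u$, the right-hand side of (A.4) converges in probability to $-2u+\omega(u)$, where

$$\omega(u)=j\,\mathbb Eg\big(\varphi-\tfrac uj\nabla g(\varphi)\big).$$

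The convergence is locally uniform, because the left-hand side is 36-Lipschitz in $u$. Hence $\Phi_1$ converges in distribution to $\Psi(Z)$, with

$$\Psi(z)=(1-\eta_0/4)z+\omega(\eta_0z/8).$$

We have $|\omega'|\le\sqrt{32\cdot6}<14$, so $\Psi$ is strictly increasing when $\eta_0\le1/2$. If $\Psi(Z)$ were Gaussian, comparing quantiles would show that $\Psi$ is affine. This is impossible, since $\omega$ is bounded and $\omega'(0)=-6$.

**Diverging $j$.** Expanding (A.4) to second order and using (A.2) gives

$$j\big(\Phi_1-(1-\eta_0)\Phi_0\big)=-uj\big(\|\nabla f(\Theta_0)\|^2-8\big)+\frac{u^2}{2s}\sum_c(\nabla g^T\nabla^2g\,\nabla g)(\varphi_c)+O\Big(\frac{ju^2}N+\frac{|u|^3}j\Big).$$

The variance of $j\|\nabla f(\Theta_0)\|^2$ is $O(j^2/N^2+j^2/s)=O(1/h)$, and $j/N\le1/h$. By (A.3), the left-hand side therefore converges in distribution to $\eta_0^2Z^2/16$.

The Gaussian process satisfies $G_1=(1-\eta_0)G_0$. For every coupling, then,

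$$\max_{t\le1}|\Phi_t-G_t|\ge\tfrac12|\Phi_1-(1-\eta_0)\Phi_0|.$$

Consequently

$$\liminf\ j\,\mathbb E\min\Big\{1,\max_{t\le1}|\Phi_t-G_t|\Big\}\ge\frac12\,\mathbb E\min\Big\{1,\frac{\eta_0^2Z^2}{16}\Big\}>0.$$

Since $\varepsilon\le120/j$, this proves the second claim of Theorem 4.6.

### A.4 Gradient flow

Let $j$ be constant. Let $\gamma(u)$, for $u\in\mathbb R$, be the integral curve of $-\nabla f$ through $\Theta_0$. Put $\Lambda_m(u)=\Phi_0-f(\gamma(u))$, so that $0\le\Lambda_m'\le36$. Gradient flow is $\Theta_t=\gamma(u_t)$, where

$$\dot u_t=\frac{\eta_0}8\big(\Phi_0-\Lambda_m(u_t)\big),\qquad u_0=0.$$

Let $\Xi_u$ be the flow of $-\nabla g$ on the torus. Along $\gamma$, each $\vartheta_k$ moves by at most $2|u|/N$, while $\varphi_c$ moves to $\Xi_{u/j}(\varphi_c)$. As in (A.4), $\Lambda_m$ converges locally uniformly in probability to

$$\Lambda(u)=2u+\chi(u),\qquad\chi(u)=-j\,\mathbb Eg(\Xi_{u/j}(\varphi)).$$

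Here $|\chi|\le3j$ and $\chi'(u)=\mathbb E\|\nabla g(\Xi_{u/j}(\varphi))\|^2\in(0,32]$. The derivative is positive because $\Xi_{u/j}$ is a diffeomorphism and $g$ is not constant.

For $z\in\mathbb R$, let $\bar u$ solve $\dot{\bar u}=\frac{\eta_0}8(z-\Lambda(\bar u))$ with $\bar u_0=0$, and put $\Psi_t(z)=z-\Lambda(\bar u_t)$. For $z=\Phi_0$, both $u$ and $\bar u$ have modulus at most $\eta_0t|\Phi_0|/8$ up to time $t$. Grönwall's inequality then gives $f(\Theta_t)-\Psi_t(\Phi_0)\to0$ in probability. Hence $f(\Theta_t)$ converges in distribution to $\Psi_t(Z)$.

Differentiating in time gives

$$\Psi_t(z)=\mu z\exp\Big(-\frac{\eta_0}8\int_0^t\chi'(\bar u_{t'})\,\mathrm dt'\Big),\qquad\mu=e^{-\eta_0t/4}.$$

For $t>0$ and $z\ne0$ we therefore have $|\Psi_t(z)|<\mu|z|$, so

$$\mathbb E\Psi_t(Z)^2<\mu^2/2.\tag{A.5}$$

The same formula shows that on $[0,t]$ the velocity $\dot{\bar u}$ has constant sign and modulus at least $c_t|z|$, for some $c_t>0$. After a change of variables, the integral in the exponent is at most $3j/(c_t|z|)$. Thus $\Psi_t(z)/z\to\mu$ as $|z|\to\infty$, and

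$$\lim_{y\to\infty}y^{-2}\log\mathbb P(|\Psi_t(Z)|>y)=-\mu^{-2}.$$

A Gaussian variable with these tails has variance $\mu^2/2$, which contradicts (A.5). Hence $\Psi_t(Z)$ is not Gaussian. This completes the proof of Theorem 4.6. ∎
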